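\documentclass[letterpaper,10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\Sys}{\mathcal S}
\newcommand{\Mach}{\mathcal M}
\newcommand{\Rl}{\mathrm{Real}}
\newcommand{\U}{\mathcal U}
\newcommand{\cmp}[1]{\langle #1\rangle}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\acc}{q_{\mathrm{acc}}}

\title{\bf Robust Undecidability of Sampled-Data Control with\\ Signal Temporal Logic Specifications and Exact Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled-data control with linear temporal logic specifications is known to be decidable up to two tolerances: a gap between two disturbance bounds, and a margin on the labels. We show that for signal temporal logic over unbounded time the label margin cannot be dropped, however large the ratio of the disturbance bounds. The counterexample is the scalar system $x'=u+d$ with $u\in\{-1,2\}$, sampling period one, and state constraint $[-1,3]$. For any fixed $0<\delta_1\le\delta_2<1/2$, no algorithm separates the specifications that are realizable under $|d|\le\delta_2$ from those that are unrealizable under $|d|\le\delta_1$. In fact, every separating set is $\Pi^1_1$-hard. The proof stores a counter machine in the durations of overshoots around the sampling times, using a code that tolerates a constant relative error in every operation. We also show that a prescribed positive label margin, together with a positive disturbance gap, restores decidability for computable Lipschitz systems on a box with a fixed sampling period.
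\end{abstract}

\section{Introduction}

Many undecidable questions about dynamical systems become decidable when the answer is allowed to refer to a slightly perturbed system. Liu \cite{liu19} established this for sampled-data control of nonlinear systems with specifications in linear temporal logic (LTL). Given disturbance bounds $\delta_1<\delta_2$ and a number $\eps>0$, one can either construct a controller that works against disturbances of size $\delta_1$, or conclude that no controller works against disturbances of size $\delta_2$ once every labelled region has been shrunk by $\eps$.

The two tolerances have different roles in that proof. The gap $\delta_2-\delta_1$ absorbs discretization errors over an infinite horizon. The margin $\eps$ only covers the motion between grid times and the mismatch between grid cells and labels. Since a controller that resists a larger disturbance has room to spare, one may expect that the gap alone suffices. One may also want timed specifications, such as those of signal temporal logic (STL) \cite{mn}, because correctness is judged in continuous time.

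We prove that these two improvements cannot be made together. Consider the thermostat-like system $x'=u+d$, where $u\in\{-1,2\}$ is updated at integer times and $x$ must stay in $[-1,3]$. Fix any $0<\delta_1\le\delta_2<1/2$. The following hold for STL formulas over unbounded time whose atoms compare $x$ with rational constants.
\begin{itemize}
\item With exact labels ($\eps=0$), the problem above is undecidable. There is not even a procedure that is sound for $\delta_1$ and complete for $\delta_2$ if it is allowed to run forever on the other instances (Theorem~\ref{thm:main}).
\item Among the formulas realizable for $\delta_2$ with some positive label margin, the margin achievable for $\delta_1$ has no computable positive lower bound (Corollary~\ref{cor:margin}).
\end{itemize}
Undecidability extends to $\delta_1=0$ for planar systems whose computable Lipschitz vector field is part of the input (Theorem~\ref{thm:nominal}).

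Both timing and exact labels are needed. When $\delta_1<\delta_2$, the problem for this scalar system is decidable for untimed formulas with exact labels (Proposition~\ref{prop:untimed}). For STL with a given $\eps>0$, it is decidable for all computable Lipschitz systems on a box (Theorem~\ref{thm:positive}). The sampling period is fixed in all our results.

\subsection{Related work}

On bounded state spaces, a perturbation gap yields finite approximations for safety and reachability \cite{pbv,fr,ab,ra} and for LTL synthesis \cite{liu17,liu19}. On unbounded state spaces, Turing machines can be simulated in spite of noise \cite{gcb}. Our state space is an interval, and the disturbance acts on the whole state.

The closest negative results are the following two. Henzinger, Kopke, Puri, and Varaiya \cite{hkpv} showed that reachability is undecidable for timed automata extended by one variable with two slopes. They encode counters by durations, preserve these durations with clocks, and multiply them by the exact ratio of the slopes. Henzinger and Raskin \cite{hr} showed that undecidability for timed and rectangular automata persists when a computation must be represented by an open set of trajectories. We borrow the multiplication by a slope ratio from \cite{hkpv} and the use of timing inequalities in place of equalities from \cite{hr}. Both results are statements about a single given model. Here one encoding must be executable with disturbances of size $\delta_1$ and remain sound when every slope is wrong by as much as $\delta_2$. A duration then no longer determines a counter value (see Section~\ref{sec:example}). Our main new ingredient is a simulation that only needs counter values up to a constant factor.

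Metric interval temporal logic, on which STL is based, has decidable satisfiability and decidable model checking over timed automata \cite{afh}. Its synthesis problem is undecidable for controllers that act in dense time \cite{dgrr,br}. The source of hardness is different here: the controller acts at integer times, and one fixed relay feedback realizes all the positive instances of our reduction.

Our positive result for STL combines the grid construction of \cite{liu19} with a transfer between continuous and discrete time of the kind developed in \cite{fp}. See \cite{furia,roop} for other conditions under which such a transfer is valid.

\section{Problem formulation}

\subsection{Perturbed sampled-data systems}

Let $|\cdot|$ be the maximum norm and $B$ its closed unit ball. For $\delta\ge0$, the system $\Sys_\delta$ is
\begin{equation}\label{eq:sys}
x'\in f(x,u)+\delta B,\qquad x(0)=x_0,\qquad u\in U.
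\end{equation}
Its trajectories are locally absolutely continuous functions $[0,\infty)\to\mathbb R^n$ that satisfy \eqref{eq:sys} almost everywhere, for an input that is constant on each interval $[jT,(j+1)T)$. A \emph{strategy} chooses the input on this interval as a function of $x(0),x(T),\dots,x(jT)$. The controller must keep the state in a set $X$.

\begin{assumption}\label{as}
The period $T$, the box $X$, and the point $x_0\in X$ are rational. The set $U$ is compact, and arbitrarily fine finite nets of $U$ can be computed. On $\mathbb R^n\times U$, the function $f$ is computable, bounded by a given $M$, and Lipschitz in each argument with a given constant $L$.
\end{assumption}

\subsection{Specifications and label margins}

An atom has the form $g\ge0$ or $g>0$, where $g:\mathbb R^n\to\mathbb R$ is computable and $1$-Lipschitz. STL formulas are built from atoms, \textbf{true}, and \textbf{false} with $\wedge$, $\vee$, until $\U_I$, and release $\mathcal R_I$. Each interval $I$ is $[a,b]$ or $[a,\infty)$ with rational $0\le a<b$, so single-point intervals are excluded. A formula is \emph{untimed} if all its intervals are $[0,\infty)$, and this interval is omitted from the notation.

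For $\eps\in\mathbb R$, satisfaction with margin $\eps$ is defined as follows, with $\wedge$ and $\vee$ as usual.
\begin{itemize}
\item $x,t\vDash_\eps(g\ge0)$ if $g(x(t))\ge\eps$, and $x,t\vDash_\eps(g>0)$ if $g(x(t))>\eps$.
\item $x,t\vDash_\eps\chi_1\U_I\chi_2$ if, for some $t'\in t+I$, $\chi_2$ holds at $t'$ and $\chi_1$ holds throughout $[t,t')$, both with margin $\eps$.
\item $x,t\vDash_\eps\chi_1\mathcal R_I\chi_2$ if, for all $t'\in t+I$, $\chi_2$ holds at $t'$ or $\chi_1$ holds somewhere in $[t,t')$, with margin $\eps$.
\end{itemize}
We set $\Diamond_I\chi=\textbf{true}\,\U_I\chi$ and $\Box_I\chi=\textbf{false}\,\mathcal R_I\chi$. We omit $t$ or $\eps$ when it is zero. The formula $\neg\chi$ is obtained by pushing the negation into the atoms, so that
\begin{equation}\label{eq:dual}
x,t\vDash_\eps\neg\chi\iff x,t\nvDash_{-\eps}\chi .
\end{equation}
For $\eps>0$ and affine atoms with Lipschitz constant one, $\vDash_\eps$ is satisfaction under the $\eps$-strengthened labelling function of \cite{liu19}. A negative $\eps$ weakens the labels.

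\subsection{The robust decision problem}

Let $\Rl(\delta,\eps)$ be the set of formulas $\phi$ for which some strategy ensures $x\vDash_\eps\phi\wedge\Box X$ for all controlled trajectories of $\Sys_\delta$. Here $X$ stands for the conjunction of its coordinate bounds. This set shrinks as $\delta$ or $\eps$ grows.

\begin{problem}\label{prob}
Given $\phi$ and rationals $0\le\delta_1<\delta_2$ and $\eps\ge0$, output a true statement among
\[
\text{(A)}\ \ \phi\in\Rl(\delta_1,0),\qquad\qquad \text{(B)}\ \ \phi\notin\Rl(\delta_2,\eps).
\]
\end{problem}

At least one of the two statements is always true. The case of untimed $\phi$ and $\eps>0$ is Problem 1 of \cite{liu19}.

\subsection{The relay system}

The \emph{relay system} is
\begin{equation}\label{eq:relay}
x'\in u+[-\delta,\delta],\qquad U=\{-1,2\},\quad T=1,\quad x_0=2,\quad X=[-1,3].
\end{equation}
For this system we only use atoms with $g(x)=\pm(x-c)$ and $c$ rational. If $\delta<1$, its trajectories are strictly monotone between consecutive integers.

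Let $\sigma_0$ be the strategy that applies $u=2$ if the current sample is at most $1/2$, and $u=-1$ otherwise. For $\delta<1/2$, induction over the samples shows that $\sigma_0$ keeps the state in $[-1/2-\delta,\,5/2+\delta]$. It therefore realizes $\Box X$ with margin $1/2-\delta$.

\begin{remark}
For $\delta>1/2$ the set $\Rl(\delta,0)$ is empty. The first input must be $-1$. The disturbance can then produce $x(1)=1/2$, from where it can push the state out of $X$ under either input. Thus, apart from the endpoint, the range $\delta_2<1/2$ in our results covers every bound under which anything is realizable.
\end{remark}

\section{Counter programs and their encoding}\label{sec:enc}

We first make counter machines insensitive to inexact comparisons. We then express the resulting programs by STL formulas over the relay system.

\subsection{Programs with inexact comparisons}

\begin{definition}
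A \emph{program} has registers $r_1,\dots,r_k$ with values $n_1,\dots,n_k$, initially zero, locations $1,\dots,Q$, an initial location $q_{\mathrm{in}}$, and finitely many transitions $(q,\mathrm{op},q')$. An operation is an assignment $r_i:=r_j+1$ or a guard $r_i<r_j$. In an \emph{exact} run, this guard may be passed only if $n_i<n_j$. In a \emph{$K$-loose} run, where $K\ge1$ is an integer, it may be passed only if $n_i\le Kn_j$.
\end{definition}

Every exact run is $K$-loose. A \emph{two-counter machine} starts with both counters zero and may be nondeterministic. Each of its transitions increments a counter, decrements a positive counter, or checks that a counter is zero.

\begin{prop}[Error correction]\label{prop:loose}
Given a two-counter machine $\Mach$ and $K\ge1$, one can construct a program whose locations include the states of $\Mach$, with the following properties.
\begin{enumerate}
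\item The states of $\Mach$ visited by a $K$-loose run, if any, form the state sequence of a computation of $\Mach$. This computation is infinite if the run is infinite.
\item Every computation of $\Mach$ arises in this way from an exact run.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Z$ be a register that is never assigned. We use the same letter for a register and its value.

\emph{Loops.} A loop over a register $R\ge4K$ with index $I$ starts with $I:=Z+1$. At its head it has two options:
\begin{itemize}
\item pass the guard $I<R$, execute the body, set $I:=I+1$, and return to the head;
\item set $Y:=I+1$, pass the guard $R<Y$, and exit.
\end{itemize}
The body changes neither $I$ nor $R$. An exact run can complete the loop with $R-1$ iterations. In a loose run, iteration number $m$ can start only if $m\le KR$. An exit after $m$ iterations requires $R\le K(m+2)$, and hence $m\ge R/(2K)$.

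\emph{Squaring.} To square $R$, set $S:=Z+1$, run two nested loops over $R$ with different indices and innermost body $S:=S+1$, and set $R:=S+1$. An exact run can complete this routine, and no loose run stays in it forever. With $C=4K^2$, every loose run that completes it replaces $R$ by a number in
\[
[R^2/(4K^2),\,K^2R^2+2]\subset[R^2/C,\,CR^2].
\]
Say that a number has \emph{level} $h\ge0$ if it lies in
\begin{equation}\label{eq:level}
\bigl[C^{3\cdot2^h+1},\,C^{5\cdot2^h-1}\bigr].
\end{equation}
Such a number is at least $C^4\ge4K$, and the routine takes level $h$ to level $h+1$. Moreover, $KC^{5\cdot2^h-1}<C^{6\cdot2^h+1}$. So a guard $R<R'$ between registers of different levels can be passed, exactly or loosely, if and only if $R$ has the lower level.

\emph{Simulation.} Represent a counter of value $c$ by two registers $R^+,R^-$ with
\[
\operatorname{level}(R^+)-\operatorname{level}(R^-)=2c-1 .
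\]
To initialize, increment both $C^4$ times and square $R^-$ once. To increment the counter, square $R^+$ twice. To decrement it, pass $R^-<R^+$ and square $R^-$ twice. To check that it is zero, pass $R^+<R^-$. Each routine uses fresh intermediate locations and preserves the representation. The two levels always differ when a guard is tested, so all tests are answered correctly. Both claims follow.
\end{proof}

\subsection{Corners}

Let $z$ be the undisturbed trajectory of \eqref{eq:relay} under the periodic input $-1,-1,2,-1,-1,2,\dots$. It has peaks $z(j)=2$ at $j\equiv0\pmod3$ and valleys $z(j)=0$ at $j\equiv2\pmod 3$. Put $g_j(x)=x-2$ in the first case and $g_j(x)=-x$ in the second. Thus $g_j$ measures the overshoot beyond the band $[0,2]$.

A trajectory $x$ has a \emph{corner} at $j$ if $\theta\mapsto g_j(x(j+\theta))$ strictly increases on $[-1,0]$, strictly decreases on $[0,1]$, and vanishes at $-a_j$ and $b_j$ for some $a_j,b_j\in[0,1/4]$. The overshoot then lasts from $j-a_j$ to $j+b_j$. With $W_j=[j-\frac14,j+\frac14]$, define the formulas
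\begin{align*}
\fm{corner}_j&=\Box_{[j-\frac12,j-\frac14]}(g_j\le0)\wedge\Diamond_{W_j}(g_j\ge0)\wedge\Box_{[j+\frac14,j+\frac12]}(g_j\le0),\\
\cmp{b_i\le b_j}&=\Diamond_{[0,\frac12]}\bigl(\Box_{W_i}(g_i\le0)\wedge\Diamond_{W_j}(g_j\ge0)\bigr),\\
\cmp{a_i\le a_j}&=\Diamond_{[0,\frac12]}\bigl(\Box_{W_i-\frac12}(g_i\le0)\wedge\Diamond_{W_j-\frac12}(g_j\ge0)\bigr).
\end{align*}
For the rest of this section fix $\delta_2<1/2$, and put
\begin{equation}\label{eq:ab}
\alpha=\frac{1-\delta_2}{2+\delta_2},\qquad \beta=\frac{1+\delta_2}{2-\delta_2}.
\end{equation}
Then $0<\alpha\le\beta<1$. Fix an integer $K\ge1$ with $\beta^K\le\alpha$.

\begin{prop}\label{prop:corner}
Let $x$ be a trajectory of $\Sys_{\delta_2}$, and let $m\ge0$ be a multiple of $3$.
\begin{enumerate}
\item If $x,m\vDash\fm{corner}_j$, then $x$ has a corner at $m+j$.
\item At a corner $j$, we have $\alpha b_j\le a_j\le\beta b_j$ for a peak and $\alpha a_j\le b_j\le\beta a_j$ for a valley.
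\item If $x$ has corners at $m+i$ and $m+j$, and $x,m\vDash\cmp{b_i\le b_j}$, then $b_{m+i}\le b_{m+j}$. The same holds with $a$ in place of $b$.
\end{enumerate}
\end{prop}

\begin{proof}
We write the proof for $m=0$, since the general case is a shift in time.

(1) The function $y(\theta)=g_j(x(j+\theta))$ is strictly monotone on $[-1,0]$ and on $[0,1]$. We have $y(\pm\frac12)\le0$ and $y(\theta_0)\ge0$ for some $|\theta_0|\le\frac14$. Suppose $\theta_0\ge0$, the other case being symmetric. Then $y$ decreases on $[0,1]$, so $y(0)\ge0\ge y(-\frac12)$, and $y$ increases on $[-1,0]$. The zeros lie in the required range because $y(\pm\frac14)\le0$.

(2) At a peak the input changes from $2$ to $-1$. The height $x(j)-2$ therefore lies both in $a_j[2-\delta_2,2+\delta_2]$ and in $b_j[1-\delta_2,1+\delta_2]$. At a valley the two speeds are exchanged.

(3) The formula provides $\theta\in[-\frac14,\frac14]$ such that $[\theta,\theta+\frac12]$ misses $(-a_i,b_i)$ and meets $[-a_j,b_j]$. The second condition gives $\theta\le b_j$. If $b_i=0$ there is nothing to prove. Otherwise the first condition, together with $\theta+\frac12\ge\frac14\ge b_i$, gives $\theta\ge b_i$. For $a$, reflect the argument and use $[\theta-\frac12,\theta]$.
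\end{proof}

\subsection{The formula of a program}

Fix a program with a distinguished accepting location $\acc$. Its $p$-th configuration, $p\ge1$, will occupy the \emph{frame} $[pP,(p+1)P)$, where $P=6k+3Q+6$. Relative to the start of a frame we use the times
\[
\ell_i=6i,\qquad s_i=6i+3\qquad(1\le i\le k),\qquad\qquad v_q=6k+3q+5\qquad(1\le q\le Q).
\]
A frame is announced by an overshoot at $0$ followed by no overshoot at $3$. Its location is the unique $q$ for which the valley at $v_q$ goes below zero.

Register $r_i$ is represented by the peaks at $\ell_i$ and $s_i$, whose durations are ideally proportional to $4^{-n_i}$. The formula will bound the duration at $\ell_i$ from below and the duration at $s_i$ from above. The valleys at $\ell_i+2$ and $s_i+2$ are used for increments.

Let $D=\{0\}\cup\{\ell_i,\ell_i+2,s_i,s_i+2:1\le i\le k\}$. For $o\in\{0,P\}$, define
\begin{align*}
\fm{mark}&=(x>2)\wedge\Box_{[2,4]}(x<2),\\
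\fm{loc}_o(q)&=\Diamond_{W_{o+v_q}}(x<0)\wedge\bigwedge_{q'\ne q}\Box_{[o+v_{q'}-\frac12,\,o+v_{q'}+\frac12]}(x\ge0),\\
\fm{next}(q)&=\Box_{[\frac14,P-\frac14]}\neg\fm{mark}\wedge\Diamond_{W_P}(x>2)\wedge\Box_{[P+2,P+4]}(x<2)\wedge\fm{loc}_P(q)\wedge\bigwedge_{j\in D}\fm{corner}_{P+j}.
\end{align*}
For fixed $o$, the formulas $\fm{loc}_o(q)$ are mutually exclusive.

For an operation $\mathrm{op}$, let $[\mathrm{op}]$ be the conjunction of the following formulas. For every register $r_i$ that $\mathrm{op}$ does not assign, include
\begin{equation}\label{eq:keep}
\cmp{b_{\ell_i}\le b_{P+\ell_i}}\wedge\cmp{b_{P+s_i}\le b_{s_i}}.
\end{equation}
If $\mathrm{op}$ is $r_i:=r_j+1$, include
\begin{equation}\label{eq:inc}
\cmp{a_{\ell_j}\le a_{\ell_j+2}}\wedge\cmp{b_{\ell_j+2}\le b_{P+\ell_i}}\wedge\cmp{a_{s_j+2}\le a_{s_j}}\wedge\cmp{b_{P+s_i}\le b_{s_j+2}}.
\end{equation}
If $\mathrm{op}$ is $r_i<r_j$, include
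\begin{equation}\label{eq:guard}
\cmp{b_{\ell_j}\le b_{s_i}}.
\end{equation}
Finally, let
\begin{align*}
\fm{init}&=\fm{next}(q_{\mathrm{in}})\wedge\Diamond_{W_{P+s_1}}(x>2)\wedge\bigwedge_{i,j}\cmp{b_{P+s_i}\le b_{P+\ell_j}},\\
\fm{step}&=\fm{loc}_0(\acc)\vee\bigvee_{(q,\mathrm{op},q')}\bigl(\fm{loc}_0(q)\wedge[\mathrm{op}]\wedge\fm{next}(q')\bigr),\\
\psi&=\fm{init}\wedge\Box(\neg\fm{mark}\vee\fm{step}).
\end{align*}
Here $\neg\fm{mark}$ is $(x\le2)\vee\Diamond_{[2,4]}(x\ge2)$. For rational $\gamma>0$, let $\psi^\gamma$ be obtained from $\psi$ by replacing each strict atom $g>0$ with $g-\gamma/2\ge0$. Then $\psi^\gamma$ implies $\psi$.

\subsection{Soundness and completeness}

The next proposition shows that a disturbance of size $\delta_2$ can distort a run only by making it $K$-loose.

\begin{prop}[Soundness]\label{prop:sound}
If a trajectory $x$ of $\Sys_{\delta_2}$ satisfies $\psi$, then the program has a $K$-loose run that is infinite or ends in $\acc$. Its locations $q_1,q_2,\dots$ satisfy $x,(p-1)P\vDash\fm{next}(q_p)$.
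\end{prop}

\begin{proof}
We construct the run inductively. Besides the stated property, we maintain that the register values $n_i$ of the $p$-th configuration satisfy
\begin{equation}\label{eq:inv}
b_{pP+\ell_i}\ge c\,\alpha^{2n_i},\qquad b_{pP+s_i}\le c\,\beta^{2n_i}\qquad(1\le i\le k),
\end{equation}
where $c=\max_i b_{P+s_i}$. By $\fm{init}$ and Proposition~\ref{prop:corner}, the number $c$ is defined and positive, and everything holds for $p=1$.

Suppose that the $p$-th configuration has been constructed and $q_p\ne\acc$. Put $m=pP$. By $\fm{next}(q_p)$, there are corners at all times in $m+D$, and the corner at $m$ has positive height. Hence $\fm{mark}$ and $\fm{loc}_0(q_p)$ hold at $m$. So $\fm{step}$ holds at $m$, and there is a transition $(q_p,\mathrm{op},q_{p+1})$ with $x,m\vDash[\mathrm{op}]\wedge\fm{next}(q_{p+1})$. In particular there are corners at all times in $m+P+D$, and Proposition~\ref{prop:corner} applies to every comparison in $[\mathrm{op}]$.

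By \eqref{eq:keep}, the bounds \eqref{eq:inv} persist for unassigned registers. If $\mathrm{op}$ is $r_i:=r_j+1$, then \eqref{eq:inc} gives
\begin{align*}
b_{m+P+\ell_i}&\ge b_{m+\ell_j+2}\ge\alpha a_{m+\ell_j+2}\ge\alpha a_{m+\ell_j}\ge\alpha^2b_{m+\ell_j}\ge c\,\alpha^{2(n_j+1)},\\
b_{m+P+s_i}&\le b_{m+s_j+2}\le\beta a_{m+s_j+2}\le\beta a_{m+s_j}\le\beta^2b_{m+s_j}\le c\,\beta^{2(n_j+1)}.
\end{align*}
If $\mathrm{op}$ is $r_i<r_j$, then \eqref{eq:guard} gives
\[
c\,\beta^{2Kn_j}\le c\,\alpha^{2n_j}\le b_{m+\ell_j}\le b_{m+s_i}\le c\,\beta^{2n_i}.
\]
Since $c>0$ and $\beta<1$, we obtain $n_i\le Kn_j$. So a $K$-loose run may take the transition.
\end{proof}

Conversely, an arbitrarily small disturbance can execute any exact run, and the controller cannot prevent this safely.

\begin{prop}[Completeness]\label{prop:complete}
Let $\gamma\in(0,\frac1{32}]$ be rational. Consider an exact run with locations $q_1,q_2,\dots$ that is infinite or ends in $\acc$. There is a trajectory $x^*=z+\xi$ under the periodic input, with $|\xi|\le2\gamma$, $|\xi'|\le16\gamma$, and $\xi'$ Lipschitz with constant $64\gamma$, such that the following hold.
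\begin{enumerate}
\item $x^*\vDash\psi^\gamma$, and $x^*,pP\vDash\fm{mark}\wedge\fm{loc}_0(q_p)$ for each configuration $p$.
\item If the run has $N<\infty$ configurations, then $x^*\vDash_\eps\psi^\gamma$ for some $\eps>0$, and $\xi'=0$ after time $(N+1)P$.
\item Under any strategy for $\Sys_{16\gamma}$, either $x^*$ is a controlled trajectory, or some controlled trajectory leaves $X$ by at least $14\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
For $j\ge2$ let $w_j=2-1/j$, a strictly increasing sequence in $[\frac32,2)$. Put $\xi(0)=0$. Put $\xi(j)=\gamma$ at all positive integers, with the following exceptions. If the $p$-th configuration has register values $n_i$ and $m=pP$, then
\begin{align*}
\xi(m+3)&=-\gamma, & \xi(m+v_{q_p})&=-\gamma,\\
\xi(m+\ell_i)&=\gamma4^{-n_i}w_{2p}, & \xi(m+\ell_i+2)&=-\tfrac12\gamma4^{-n_i}w_{2p+1},\\
\xi(m+s_i)&=\gamma4^{-n_i}/w_{2p}, & \xi(m+s_i+2)&=-\tfrac12\gamma4^{-n_i}/w_{2p+1}.
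\end{align*}
We call these times $m$ the frame starts. On $[j,j+1]$ let $\xi'(t)=(\xi(j+1)-\xi(j))\kappa(t-j)$, where $\kappa$ is the symmetric tent function with support $[\frac14,\frac34]$ and height $4$. The stated bounds on $\xi$ follow, and $\xi$ is constant on each $W_j$.

Consequently a peak of height $h>0$ has $(a,b)=(h/2,h)$, and a valley of depth $h>0$ has $(a,b)=(h,h/2)$. All these durations are at most $\frac1{16}$. Also,
\begin{equation}\label{eq:away}
g_j(x^*(j+\theta))\le-\tfrac1{16}\qquad\text{for }\tfrac18\le|\theta|\le1 .
\end{equation}

\emph{Times at distance at least $\frac18$ from all frame starts.} Let $t$ be such a time. If $t$ has distance at least $\frac18$ from every multiple of $3$, then $x^*(t)\le2-\frac1{16}$. Otherwise $t$ is within $\frac18$ of a multiple $j$ of $3$ that is not a frame start. Then $x^*(j+3)>2$ and $j+3\in t+[2,4]$. In both cases $\neg\fm{mark}$ holds at $t$ with a positive margin.

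\emph{Times $t=pP+\zeta$, where $pP$ is a frame start and $|\zeta|\le\frac18$.} The valley at $v_{q_p}$ has depth $\gamma$, and $x^*\ge\gamma$ within distance one of the other location valleys. So $\fm{loc}_0(q_p)$ holds at $t$, which settles $\fm{step}$ at the last configuration of a finite run.

At any other configuration, $\fm{next}(q_{p+1})$ holds at $t$. Its first conjunct follows from the previous case. The next frame starts with a peak of height $\gamma$, and $x^*\le2-\gamma$ on $t+[P+2,P+4]$. The location is checked as above. The corner formulas follow from \eqref{eq:away} and the positivity of the heights and depths.

It remains to check $[\mathrm{op}]$. If two corners have durations $b<\tilde b$, the corresponding comparison holds at $t$ with a positive margin independent of $\zeta$. To see this, take $\theta=(b+\tilde b)/2$ in the proof of Proposition~\ref{prop:corner}(3). This value is available because $|\theta|\le\frac1{16}$, so that $\theta\in\zeta+[-\frac14,\frac14]$. Durations $a<\tilde a$ are treated in the same way. Thus it suffices that all the required inequalities between durations be strict.

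For \eqref{eq:keep} this follows from $w_{2p}<w_{2p+2}$. The first two comparisons of \eqref{eq:inc} read
\[
\tfrac12\gamma4^{-n_j}w_{2p}<\tfrac12\gamma4^{-n_j}w_{2p+1},\qquad
\gamma4^{-n_j-1}w_{2p+1}<\gamma4^{-n_j-1}w_{2p+2}.
\]
The other two are the reversed inequalities with each $w$ replaced by $1/w$. For \eqref{eq:guard}, the inequality $n_i<n_j$ gives
\[
\gamma4^{-n_j}w_{2p}<\tfrac12\gamma4^{-n_i}<\gamma4^{-n_i}/w_{2p}.
\]

The formula $\fm{init}$ is checked in the same way, using $\gamma/w_2=2\gamma/3<\gamma w_2$. Wherever we used a strict atom $g>0$, the value of $g$ was at least $2\gamma/3$. So all the checks apply to $\psi^\gamma$, still with positive margins. The formula $\fm{mark}$ holds at each frame start by construction. This proves (1).

The margins above are bounded below in terms of the values $\xi(j)$ involved. For a finite run there are finitely many distinct values, and $\xi(j)=\gamma$ for $j\ge(N+1)P$. This proves (2).

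For (3), suppose that the strategy, given the samples of $x^*$, first departs from the periodic input at time $j$, where it chooses $u$. Then $z(j)+u\in\{4,3,-1\}$. Since $|\xi(j)|\le2\gamma$, a constant outward disturbance of size $16\gamma$ puts $x(j+1)$ at distance at least $14\gamma$ from $X$.
\end{proof}

\section{Robust undecidability and robust decidability}

\subsection{Exact labels}

We use two classical facts.
\begin{itemize}
\item[(F1)] No decidable set of deterministic two-counter machines contains all those that halt in the accepting state and none of those that halt in the rejecting state. This follows from the existence of recursively inseparable recursively enumerable sets \cite{rogers} and Minsky's simulation \cite{minsky}.
\item[(F2)] Deciding whether a nondeterministic two-counter machine has a computation that visits a given state infinitely often is $\Sigma^1_1$-hard \cite{ah}.
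\end{itemize}

\begin{theorem}[Robust undecidability]\label{thm:main}
Consider the relay system \eqref{eq:relay} and STL formulas whose atoms compare $x$ with rational constants. Fix $0<\delta_1\le\delta_2<1/2$.
\begin{enumerate}
\item No decidable set $\mathcal E$ of formulas satisfies
\[
\bigcup_{\eps>0}\Rl(\delta_2,\eps)\ \subset\ \mathcal E\ \subset\ \bigcap_{\eps>0}\Rl(\delta_1,-\eps).
\]
\item Every set $\mathcal E$ with $\Rl(\delta_2,0)\subset\mathcal E\subset\Rl(\delta_1,0)$ is $\Pi^1_1$-hard.
\end{enumerate}
In particular, no algorithm solves Problem~\ref{prob} for this system and these bounds with $\eps=0$.
\end{theorem}

\begin{proof}
Fix $K$ as in Section~\ref{sec:enc} and a rational $\gamma$ with $0<16\gamma\le\delta_1$. Given a machine $\Mach$, construct the program of Proposition~\ref{prop:loose} and its formulas $\psi$ and $\psi^\gamma$.

(1) Let $\Mach$ be deterministic, and put $\phi=\neg\psi^\gamma$. Suppose that $\Mach$ accepts. By Propositions~\ref{prop:loose} and \ref{prop:complete}, we have $x^*\vDash_\eps\psi^\gamma$ for some $\eps\in(0,\gamma]$. By \eqref{eq:dual} and Proposition~\ref{prop:complete}(3), every strategy has a controlled trajectory $x$ of $\Sys_{\delta_1}$ with $x\nvDash_{-\eps}\phi\wedge\Box X$. Hence $\phi\notin\mathcal E$.

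Suppose that $\Mach$ rejects. By Propositions~\ref{prop:loose} and \ref{prop:sound}, no trajectory of $\Sys_{\delta_2}$ satisfies $\psi^\gamma$. We claim that, for some $\eps>0$, none satisfies it with margin $-\eps$. Otherwise take trajectories $x_j\vDash_{-\eps_j}\psi^\gamma$ with $\eps_j\to0$. By a diagonal argument on the inputs and the Arzel\`a--Ascoli theorem, we may assume that $x_j$ converges locally uniformly to a trajectory $x$ of $\Sys_{\delta_2}$.

For each subformula $\chi$ of $\psi^\gamma$, and along any subsequence, $t_j\to t$ and $x_j,t_j\vDash_{-\eps_j}\chi$ imply $x,t\vDash\chi$. This follows by induction on $\chi$. All atoms are non-strict. The cases $\wedge$ and $\Box_I$ are immediate. For $\vee$ and $\Diamond_I$ pass to a further subsequence, using that every $\Diamond_I$ in $\psi^\gamma$ has compact $I$. We obtain $x\vDash\psi^\gamma$, a contradiction.

By \eqref{eq:dual}, all trajectories of $\Sys_{\delta_2}$ therefore satisfy $\phi$ with margin $\eps$. The strategy $\sigma_0$ realizes $\phi\wedge\Box X$ with margin $\min(\eps,\frac12-\delta_2)$, so $\phi\in\mathcal E$. By (F1), $\mathcal E$ is undecidable.

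(2) Let $\Mach$ be nondeterministic with a given state $q^*$, and let $\acc$ be a new, unreachable state. Put
\[
\phi=\neg\bigl(\psi\wedge\Box\Diamond(\fm{mark}\wedge\fm{loc}_0(q^*))\bigr).
\]
If some computation visits $q^*$ infinitely often, then $\phi\notin\Rl(\delta_1,0)$ by Propositions~\ref{prop:loose} and \ref{prop:complete}.

Conversely, suppose that a trajectory of $\Sys_{\delta_2}$ violates $\phi$. Proposition~\ref{prop:sound} gives an infinite loose run. By the first conjunct of $\fm{next}$, the formula $\fm{mark}$ holds only within $\frac14$ of multiples of $P$. Hence, for infinitely many $p$, the state is negative at some time within $\frac12$ of $pP+v_{q^*}$. Since $\fm{loc}_0(q_p)$ holds at $pP$, this forces $q_p=q^*$. By Proposition~\ref{prop:loose}, some computation of $\Mach$ visits $q^*$ infinitely often.

So if there is no such computation, $\sigma_0$ shows that $\phi\in\Rl(\delta_2,0)$. Thus $\phi\in\mathcal E$ if and only if no computation visits $q^*$ infinitely often, and (F2) applies.
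\end{proof}

\begin{remark}
Consider any synthesis procedure that reports success only on formulas in $\Rl(\delta_1,0)$ and eventually succeeds on every formula in $\Rl(\delta_2,0)$. Its set of successes would be recursively enumerable, contradicting part (2). This rules out robustly complete abstraction refinement for STL with exact labels, whatever kind of abstraction is used.
\end{remark}

\begin{remark}
The formulas in part (1) contain a single unbounded operator, an ``eventually'', apart from the state constraint. Those in part (2) compare $x$ only with $0$ and $2$. All finite interval endpoints are multiples of $1/4$.
\end{remark}

The formula $\psi$ does not depend on $\gamma$. This lets us hide the small disturbance in the vector field and treat the case in which only a nominal controller is requested.

\begin{theorem}[Robust undecidability II]\label{thm:nominal}
Fix a rational $\delta_2\in(0,1/2)$. No algorithm solves Problem~\ref{prob} with $\delta_1=0$ and $\eps=0$ for all STL formulas and all planar systems satisfying Assumption~\ref{as}, where a program computing $f$ is part of the input.
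\end{theorem}

\begin{proof}
Let $\nu=(\frac12-\delta_2)/2$, $X=[-1+\nu,3-\nu]\times[-2,2]$, $U=\{-1,2\}$, and $T=1$. Given a deterministic machine $\Mach$, consider the formula $\neg\psi$ and the system
\[
x'=u+\omega(y),\qquad y'=-\max(-2,\min(2,y)),\qquad (x,y)(0)=(2,1).
\]
If $\Mach$ never accepts, let $\omega=0$. If it accepts after $H$ steps, take the corresponding exact run, with $N$ configurations, and apply Proposition~\ref{prop:complete} with $\gamma=\nu\,2^{-H}3^{-(N+1)P}/64$. Let $\omega(y)=\xi'(-\ln y)$ for $0<y\le1$, and $\omega(y)=0$ otherwise. Then $\omega$ vanishes outside $[e^{-(N+1)P},1]$, is $1$-Lipschitz, and satisfies $|\omega|\le2^{-H}$.

To evaluate $\omega$ within $2^{-j}$, run $\Mach$ for $j$ steps. Use the explicit expression if it has accepted, and return $0$ otherwise. Thus a program for $f$ is computable from $\Mach$, and Assumption~\ref{as} holds with $M=3$ and $L=1$.

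If $\Mach$ rejects, then $x$ follows the relay dynamics and $y$ stays in $[-1,1]$. By Propositions~\ref{prop:loose} and \ref{prop:sound}, $\sigma_0$ realizes $\neg\psi\wedge\Box X$ for $\Sys_{\delta_2}$. So (B) is false.

If $\Mach$ accepts, then $\omega(y(t))=\xi'(t)$ in $\Sys_0$. A strategy that follows the periodic input produces $x^*$, which satisfies $\psi$. If a strategy first departs from that input at time $j$, then $x(j+1)$ is within $2\gamma<\nu$ of $\{4,3,-1\}$, and the state leaves $X$. So (A) is false. An algorithm would therefore contradict (F1).
\end{proof}

\subsection{Untimed formulas and positive margins}

We now show that Theorem~\ref{thm:main} depends on both timing and exact labels.

\begin{prop}\label{prop:untimed}
For the relay system with $\delta_1<\delta_2<1/2$, Problem~\ref{prob} with $\eps=0$ is decidable for untimed formulas.
\end{prop}

\begin{proof}
Choose a rational $\eta>0$ such that $2\eta\le\delta_2-\delta_1$ and such that $1$ and all thresholds of $\phi$ are multiples of $2\eta$. Call the points of $2\eta\mathbb Z$, and the open intervals between them, cells. Consider the game on cell midpoints with moves $|q'-q-u|\le\delta_2$, in which leaving $X$ loses. Rounding the samples of a trajectory of $\Sys_{\delta_1}$ to the midpoints of their cells gives a play. Interpolating a play linearly gives a trajectory of $\Sys_{\delta_2}$.

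In both cases the trajectory is strictly monotone between samples, so the play determines the sequence of cells visited. By induction, an untimed formula has a constant truth value during each visit, given by an LTL formula over this sequence. Indeed, $\chi_1\U\chi_2$ becomes $\chi_2\vee\bigl(\chi_1\U(\chi_2\wedge(\chi_1\vee\fm{point}))\bigr)$, where $\fm{point}$ marks the one-point cells, and release is dual. So we have a finite game with an $\omega$-regular objective, which can be solved. If the controller wins, (A) holds. If it loses, (B) holds.
\end{proof}

For general systems we need to compare continuous and discrete time. Suppose that $\tau>0$ divides all finite interval endpoints of a formula. For each atom function $g$, let $\hat g$ approximate $g$ within $\tau$, with $\widehat{-g}=-\hat g$. For a sequence $\rho=(q_i)$ of states, define $\rho,i\vDash_r\chi$ as in continuous time, but with all times restricted to $\tau\mathbb N$ and with $\hat g(q_i)$ in place of $g(x(i\tau))$.

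\begin{prop}\label{prop:sample}
Let $x$ be $V$-Lipschitz, with $|x(i\tau)-q_i|\le\tau$ for all $i$. Let $\chi$ have temporal depth at most $h$, and put $c_h=(2+hV)\tau$. For all $r\in\mathbb R$ and all $i$,
\[
x,i\tau\vDash_{r+c_h}\chi\ \Longrightarrow\ \rho,i\vDash_r\chi,
\qquad\qquad
\rho,i\vDash_{r+c_h}\chi\ \Longrightarrow\ x,i\tau\vDash_r\chi .
\]
\end{prop}

The proof is given in the Appendix.

\begin{theorem}[Robust decidability]\label{thm:positive}
Under Assumption~\ref{as}, Problem~\ref{prob} is decidable for all STL formulas when $\delta_1<\delta_2$ and $\eps>0$. When the algorithm answers (A), it also constructs a finite-memory strategy.
\end{theorem}

\begin{proof}
Let $\Phi=\phi\wedge\Box X$ have temporal depth $h$. Put $V=M+\delta_2$ and $\Delta=\delta_2-\delta_1$. Choose a rational $\tau\in(0,1]$ that divides $T$ and all finite interval endpoints of $\Phi$, and satisfies
\begin{equation}\label{eq:tau}
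(3+L(V+1))\tau\le\Delta/2,\qquad (2+hV)\tau\le\eps/2 .
\end{equation}
Take the grid $x_0+\tau^2\mathbb Z^n$ and a finite $\tau$-net $\hat U\subset U$. On the grid, fix rational approximations $\hat f$ and $\hat g$ with error at most $\tau$.

Consider the following game, starting from $q_0=x_0$. Whenever $i\tau$ is a multiple of $T$, the controller observes $q_i$ and chooses $\hat u\in\hat U$ for the next $T/\tau$ steps. It does not observe the other states. At every step the opponent chooses a grid point $q_{i+1}$ with
\begin{equation}\label{eq:move}
\bigl|(q_{i+1}-q_i)/\tau-\hat f(q_i,\hat u)\bigr|\le\delta_1+\Delta/2 .
\end{equation}
The controller wins the play $\rho$ if $\rho\vDash_{\eps/2}\Phi$. A play that leaves $X$ is lost, so only finitely many states matter. The objective is expressible in LTL with the next operator. For finite games with incomplete information and LTL objectives, one can decide whether the controller wins and, if so, construct a finite-memory winning strategy \cite{kv}.

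Suppose that the controller wins. Apply its strategy to the samples of $\Sys_{\delta_1}$, rounded to the grid. Round a resulting trajectory in the same way at all times $i\tau$. The left side of \eqref{eq:move} is then at most $\delta_1+3\tau+L(V\tau+\tau^2)$. By \eqref{eq:tau}, the rounded sequence is a play that follows the winning strategy. Proposition~\ref{prop:sample} shows that the trajectory satisfies $\Phi$, so (A) holds.

Suppose instead that (B) is false, as witnessed by a strategy $\sigma$. In the game, give the observed states to $\sigma$, and play some $\hat u\in\hat U$ within $\tau$ of its output $u$. The linear interpolant $y$ of a resulting play has speed at most $M+\tau+\delta_1+\Delta/2\le V$, and
\[
|y'-f(y,u)|\le\delta_1+\Delta/2+\tau+L(V+1)\tau\le\delta_2 .
\]
So $y$ is a $\sigma$-controlled trajectory of $\Sys_{\delta_2}$, and $y\vDash_\eps\Phi$. By Proposition~\ref{prop:sample}, the play is won. Hence (B) holds whenever the controller has no winning strategy.
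\end{proof}

\begin{remark}
The reduction in \cite{liu19} uses strategies with a dwell time, which may read the states at all times $i\tau$. A strategy with period $T$ cannot read them. This is why we hide them in the game.
\end{remark}

Together, Theorems~\ref{thm:main} and \ref{thm:positive} show that a disturbance gap cannot be exchanged for a label margin at any computable rate.

\begin{cor}\label{cor:margin}
Consider the relay system, and fix rationals $0<\delta_1\le\delta_2<1/2$. There is no computable map $\phi\mapsto\eps(\phi)\in\mathbb Q_{>0}$ such that every STL formula $\phi\in\bigcup_{\eps>0}\Rl(\delta_2,\eps)$ belongs to $\Rl(\delta_1,\eps(\phi))$.
\end{cor}

\begin{proof}
Given such a map, run the algorithm of Theorem~\ref{thm:positive} with bounds $\delta_1/2<\delta_1$ and margin $\eps(\phi)$. The formulas on which it answers (A) form a decidable set. This set contains $\bigcup_{\eps>0}\Rl(\delta_2,\eps)$ and is contained in $\Rl(\delta_1/2,0)$. That contradicts Theorem~\ref{thm:main}(1) for the pair $(\delta_1/2,\delta_2)$.
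\end{proof}

\section{Example}\label{sec:example}

Take $\delta_2=0.1$ and $\delta_1=10^{-9}$. By \eqref{eq:ab}, $\alpha=3/7$ and $\beta=11/19$. Without disturbance, passing a duration through a peak and a valley multiplies it by $1/4$. In $\Sys_{\delta_2}$ the factor can be anywhere between $\alpha^2\approx0.184$ and $\beta^2\approx0.335$. Since $\alpha^4\approx0.034$ is smaller than $\beta^6\approx0.038$, two increments and three increments can produce the same duration. Thus the direct encoding of a counter by a duration already fails at the value three.

Proposition~\ref{prop:loose} applies with $K=2$ and $C=16$. The first three levels in \eqref{eq:level} are
\[
\{2^{16}\},\qquad[2^{28},2^{36}],\qquad[2^{52},2^{76}].
\]
These are numbers of increments, and no disturbance of size $0.1$ can reverse a comparison between two different levels. On the other hand, a disturbance of size $10^{-9}$ can execute every exact run. So a ratio of $10^8$ between the two bounds does not make the problem decidable.

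\section{Conclusions}

For a fixed sampling period, robust decidability extends from LTL to STL when a positive label margin is given. Without that margin it fails for a scalar integrator with two input values, for every pair $0<\delta_1\le\delta_2<1/2$. The disturbance erases fine information from the state, but a timed formula can carry such information from one period to the next as a duration. The disturbance changes a duration only by a bounded factor at each operation, and errors of this kind can be corrected.

Our lower bounds use a fixed sampling period and a two-element input set. We have not determined whether they hold for the scalar integrator with an interval of inputs, or whether Theorem~\ref{thm:nominal} holds for a single polynomial vector field.

\appendix
\section*{Appendix: Proof of Proposition~\ref{prop:sample}}

Atoms are $1$-Lipschitz, all operators are monotone, and $|x(t+\theta)-x(t'+\theta)|\le V|t-t'|$ for all $\theta\ge0$. Hence, for every formula $\chi$,
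\begin{equation}\label{eq:shift}
x,t\vDash_{r+V\tau}\chi\ \text{ and }\ |t-t'|\le\tau\quad\Longrightarrow\quad x,t'\vDash_r\chi .
\end{equation}
We prove both implications by induction on the size of $\chi$. For atoms they follow from $|g(x(i\tau))-\hat g(q_i)|\le2\tau$. The Boolean cases are immediate. Let $\chi=\chi_1\U_I\chi_2$, and note that $c_h=c_{h-1}+V\tau$.

Suppose that $x,i\tau\vDash_{r+c_h}\chi$ with witness $t'\in i\tau+I$, and put $j=\lfloor t'/\tau\rfloor$. Then $(j-i)\tau\in I$, because $I$ is closed and its finite endpoints are multiples of $\tau$. By \eqref{eq:shift}, $\chi_2$ holds at $j\tau$ with margin $r+c_{h-1}$. The formula $\chi_1$ holds with this margin at all grid times in $[i\tau,j\tau)$. The induction hypothesis gives $\rho,i\vDash_r\chi$.

Suppose that $\rho,i\vDash_{r+c_h}\chi$ with witness $j$. By the induction hypothesis, $x$ satisfies $\chi_2$ at $j\tau$, and $\chi_1$ at all grid times in $[i\tau,j\tau)$, with margin $r+V\tau$. By \eqref{eq:shift}, $\chi_1$ holds with margin $r$ throughout $[i\tau,j\tau)$. Hence $x,i\tau\vDash_r\chi$.

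Finally, \eqref{eq:dual} holds in both semantics. So the two implications for a release formula are the contrapositives of those for its negation, which is an until formula. \qed

\end{document}
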